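\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\speedlimit}{\delta_{\max}}

\title{Traffic Crossing is NP-Complete:\\ A Short Proof on a Two-Way Road}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Traffic Crossing Problem, vehicles are open line segments that drive forward along horizontal and vertical lanes under a common speed limit. One must decide whether all of them can meet their deadlines without colliding. Dasler and Mount proved this problem $\NP$-complete with a reduction that uses separate mechanisms to create, copy, delay, and test truth values.

We give a simpler proof. After a standard rewriting of the 3-SAT formula, we use one unit-length vehicle for each variable, each clause, and each occurrence of a literal, and no others. Variables and clauses drive in opposite directions along a single road, and the literals cross it. Membership in $\NP$, for arbitrary rational inputs, follows from a short linear interpolation argument.
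\end{abstract}

\section{Introduction}

Vehicles that can coordinate with one another do not need traffic lights, since they can adjust their speeds and slip through gaps in the cross traffic. Dasler and Mount~\cite{dm} studied how hard it is to plan such a motion. Their main theorem, which also appears in Dasler's dissertation~\cite{dasler}, is that the resulting \emph{Traffic Crossing Problem} is $\NP$-complete. Their reduction from 3-SAT represents a variable by two vehicles, which four helpers hold in opposite states. Further pairs of vehicles copy these states and carry them around corners, winding detours synchronize the copies, and each clause is tested by a two-part mechanism with blocking vehicles. We know of no other proof for this problem.

Later work has considered neighboring models. Besa Vial et al.~\cite{besa} schedule platoons through an intersection. Scheffer~\cite{scheffer} proves hardness for three trains on curved tracks. Abrahamsen et al.~\cite{aghu} prove hardness for robots that follow straight grid paths without deadlines, by way of two intermediate problems. Closer in outline to our reduction is that of Demaine et al.~\cite{dfkms} for robots that choose their own paths in a grid. It starts from monotone 3-SAT and has a checker robot for each literal, which meets first a variable robot and then a clause robot. Auxiliary robots enforce the paths and the timing.

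Our proof rests on two observations. First, if the variables drive east and the clauses drive west along one road, then every variable passes every clause. A single vehicle crossing the road at the right place can link the two, so no value has to be routed or synchronized. (Opposing streams serve the same purpose in systolic arrays~\cite{kl}.) Second, lost time can never be regained. If a variable meets its positive clauses before its negative ones, it gains nothing by changing its value on the way, so no helpers are needed.

Several ingredients come from earlier work. From Dasler and Mount we keep the encoding of truth as a unit delay, the stream of variables, and the idea of a clause vehicle that false literals hold up. Fioravantes et al.~\cite{fkmo} also order their tests so that those requiring a delay precede those forbidding one. De Carufel et al.~\cite[Theorem~2.5]{dhmrs} round delays down to integers, as we do, for trains that wait only before departure.

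We define the problem in Section~\ref{sec:def} and prove it $\NP$-complete in Section~\ref{sec:hard}. A formula with $n_0$ variables and $m_0$ clauses yields at most $5n_0+4m_0$ vehicles, against the count of $6n_0+64m_0$ in~\cite{dm}. Apart from the hardness of 3-SAT, the only result we assume is the textbook bound on the size of solutions of linear inequalities. It is used only for membership in $\NP$, where we prove a polynomial bound rather than the explicit certificate size and running time stated in~\cite{dm}.

\section{Problem Definition}\label{sec:def}

We use the model of~\cite{dm}. A \emph{traffic crossing} $C=(V,\speedlimit)$ consists of a finite set $V$ of vehicles and a speed limit $\speedlimit$. A vehicle $v$ is given by the following data, all numbers being rational and written in binary.
\begin{description}
\item[$l_v$:] Its length, which is positive.
\item[$p_v^{\vdash},p_v^{\dashv}$:] The start and goal positions of its front. They lie at distance $R_v>0$ from each other on a horizontal or vertical line, the \emph{lane} of $v$.
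\item[$t_v^{\vdash},t_v^{\dashv}$:] Its start time and deadline, which are nonnegative.
\end{description}

A \emph{speed profile} for $v$ is a function $\delta_v$ with values in $[0,\speedlimit]$ that vanishes outside $[t_v^{\vdash},t_v^{\dashv}]$. By time $t$ the front of $v$ has advanced $s_v(t)=\int_0^t\delta_v(x)\,dx$ toward the goal. At all times, moving or not, $v$ occupies the open segment of length $l_v$ behind its front. Thus, if $q$ is the point of the lane at signed distance $d$ ahead of $p_v^{\vdash}$, then
\begin{equation}\label{eq:cover}
v \text{ covers } q \text{ at time } t \quad\Longleftrightarrow\quad d<s_v(t)<d+l_v .
\end{equation}
A set of speed profiles is \emph{valid} if $s_v(t_v^{\dashv})=R_v$ for every $v$ and no point is ever covered by two vehicles at once. We call $C$ \emph{solvable} if it has a valid set of speed profiles. The Traffic Crossing Problem asks whether a given $C$ is solvable.

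\section{Hardness of Traffic Crossing}\label{sec:hard}

\begin{theorem}\label{thm:main}
The Traffic Crossing Problem is $\NP$-complete. In particular, from any 3-CNF formula $F$ one can compute in polynomial time a traffic crossing $C$ that is solvable if and only if $F$ is satisfiable. The vehicles of $C$ have unit length, a common start time, and a common deadline. There are two horizontal lanes, and each vertical lane holds one vehicle.
\end{theorem}

We first make the formula monotone, a standard step (monotone satisfiability goes back to Gold~\cite{gold}). For each variable $z$, replace every literal $\neg z$ by a new variable $z'$, and then add the clause $(\neg z\vee\neg z')$. A satisfying assignment of $F$ extends to the new formula by $z'=\neg z$. Conversely, the added clause lets $z'$ be true only when $z$ is false, so any assignment satisfying the new formula satisfies $F$.

Delete repeated literals within clauses and call the result $G$. Let $z_1,\dots,z_n$ be its variables and $c_1,\dots,c_m$ its clauses. Each clause $c_j$ has $|c_j|\in\{1,2,3\}$ literals, all positive or all negative. We number the clauses so that \emph{the positive ones come first}, and we write $1$ for true and $0$ for false.

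\subsection{Variable and Clause Representation}

Set $\speedlimit=1$ and $L=4nm+7$. Every vehicle has length $1$, start time $0$, and deadline $L$. A vehicle has \emph{slack} $\sigma$ if its goal lies $L-\sigma$ ahead of its start. The lanes $y=0$ and $y=1$ form the \emph{road}, which carries the following vehicles (see Fig.~\ref{fig:road}).
\begin{itemize}
\item For each variable $z_i$, a vehicle $v_i$ drives east from $(-4i,\,0)$ with slack $1$.
\item For each clause $c_j$, a vehicle $w_j$ drives west from $(4nj+2,\,1)$ with slack $|c_j|-1$.
\end{itemize}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.65,>=stealth]
\draw[gray] (-8,0)--(8,0) node[right,black]{$y=0$};
\draw[gray] (-8,1)--(8,1) node[right,black]{$y=1$};
\draw[gray] (0,-2.4)--(0,1.8) node[above,black]{$x=X$};
\draw[very thick,->] (-3,0)--node[below]{$v_i$}(-2,0);
\draw[very thick,->] (-7,0)--node[below]{$v_{i+1}$}(-6,0);
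\draw[very thick,->] (5,1)--node[above]{$w_j$}(4,1);
\draw[very thick,->] (0,-2.2)--node[right]{$u_{ij}$}(0,-1.2);
\fill (0,0) circle (2pt);
\fill (0,1) circle (2pt);
\end{tikzpicture}
\caption{The vehicle $u_{ij}$ crosses the road where $v_i$ and $w_j$ pass each other (schematic).}
\label{fig:road}
\end{figure}

The time lost by $v_i$ will encode the value of $z_i$, and the time lost by $w_j$ will select a true literal of $c_j$. To measure lost time, fix a valid set of speed profiles. Consider a vehicle with slack $\sigma$ and a point $q$ at distance $d$ ahead of its start, where $0\le d<L-\sigma$. Let $e$ be the last time at which its front is at $q$. Its \emph{delay} at $q$ is the integer $\lfloor e-d\rfloor$.

\begin{lemma}\label{lem:delay}
The following hold for any valid set of speed profiles.
\begin{enumerate}
\item[(a)] The delay of a vehicle with slack $\sigma$ lies in $\{0,\dots,\sigma\}$ and never decreases along its route.
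\item[(b)] If two vehicles reach $q$ after distances $d,d'$ and have delays $\Delta,\Delta'$ there, then $d+\Delta\neq d'+\Delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since the speed is at most $1$, the quantity $e-d$ is nonnegative and nondecreasing in $d$. The remaining distance $L-\sigma-d$ is at most the remaining time $L-e$, so $e-d\le\sigma$.

(b) By~\eqref{eq:cover} and the speed limit, a vehicle covers $q$ throughout $(e,e+1)$. If $d+\Delta=d'+\Delta'$, these intervals for the two vehicles both begin in $[d+\Delta,\,d+\Delta+1)$, so they overlap. \qed
\end{proof}

\subsection{Value Transmission and Timing}

Consider an occurrence of $z_i$ in $c_j$. Let $a$ be the value of $z_i$ that makes this literal false, so $a=0$ if $c_j$ is positive and $a=1$ if it is negative. Let $k\in\{0,\dots,|c_j|-1\}$ be the \emph{rank} of the occurrence, that is, the number of variables in $c_j$ with index less than $i$. Put
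\[
X=2(nj-i)+\frac{k-a}{2},\qquad T=2(nj+i)+\frac{k+a}{2}.
\]
The symbols $a,k,X,T$ always refer to the occurrence under discussion. One more kind of vehicle completes the construction.
\begin{itemize}
\item For each occurrence, a vehicle $u_{ij}$ drives north from $(X,\,-T)$ with slack $1$.
\end{itemize}

We call $(X,0)$ and $(X,1)$ the \emph{lower} and \emph{upper crossings} of the occurrence. Their distances from the start positions are as follows.
\begin{equation}\label{eq:dist}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{lower:} & T \text{ for } u_{ij}, & X+4i=T-a \text{ for } v_i;\\[3pt]
\text{upper:} & T+1 \text{ for } u_{ij}, & 4nj+2-X=T+2-k \text{ for } w_j.
\end{array}
\end{equation}
Since $4\le T\le 4nm+\frac32<L-5$, all four distances are positive and less than $L-2$. Hence the corresponding delays are defined.

The integers $nj-i$ are distinct for distinct occurrences, and $(k-a)/2$ lies in $[-\frac12,1]$. So $X$ increases strictly with $nj-i$, and each $u_{ij}$ has a lane to itself. It also follows that $v_i$ passes the occurrences of $z_i$ in order of increasing $j$, and $w_j$ passes the occurrences in $c_j$ in order of increasing rank.

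\begin{lemma}\label{lem:link}
For any valid set of speed profiles and any occurrence of $z_i$ in $c_j$, if $v_i$ has delay $a$ at the lower crossing, then $w_j$ does not have delay $k$ at the upper crossing.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:delay} and~\eqref{eq:dist}. At the lower crossing, distance plus delay equals $T$ for $v_i$, so $u_{ij}$ cannot have delay $0$. It therefore has delay $1$ there, and again at the upper crossing, where its distance plus delay is $T+2$. A delay of $k$ would give $w_j$ the same sum. \qed
\end{proof}

\subsection{Clause Satisfaction}

\begin{lemma}\label{lem:sound}
If $C$ is solvable, then $G$ is satisfiable.
\end{lemma}

\begin{proof}
Fix a valid set of speed profiles. Set $z_i=1$ if $v_i$ has delay $1$ at the lower crossing of some positive occurrence of $z_i$, and set $z_i=0$ otherwise. Then $v_i$ has delay $a$ at every occurrence of $z_i$ whose literal is false. For a positive literal this holds by definition. For a negative literal we have $z_i=1$, so $v_i$ already had delay $1$ at a positive occurrence, which it passed earlier.

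Suppose that all literals of $c_j$ are false. By Lemma~\ref{lem:link}, the delay $\Delta_k$ of $w_j$ at its occurrence of rank $k$ differs from $k$. Since $0\le\Delta_0\le\Delta_1\le\cdots$, induction gives $\Delta_k\ge k+1$. The last delay is thus at least $|c_j|$, which exceeds the slack of $w_j$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $G$ is satisfiable, then $C$ is solvable.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. Let $\alpha_i$ be the value of $z_i$, and let $\beta_j$ be the rank of a true literal of $c_j$. Every vehicle drives to its goal at full speed, except for the following waits. Vehicles $v_i$ and $w_j$ wait at their starts for $\alpha_i$ and $\beta_j$ time units, respectively. Vehicle $u_{ij}$ waits $b$ units at its start and $b'-b$ units when its front reaches $y=1$. Here $b\le b'$ are values in $\{0,1\}$, chosen below for each occurrence. No vehicle waits longer than its slack, so all deadlines are met.

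Vehicles that share a lane start at least $4$ apart, move in the same direction, and have $t-2\le s_v(t)\le t$ for $0\le t\le L$. So they never collide. It remains to keep each $u_{ij}$ clear of the road vehicles.

By~\eqref{eq:cover}, $u_{ij}$ covers its lower and upper crossings exactly during the open unit intervals that begin at $T+b$ and $T+1+b'$. (During its second wait it fits between the two lanes.) These intervals lie in $[2,L-2]$, when all road vehicles are at full speed. Within that period, by~\eqref{eq:cover} and~\eqref{eq:dist}, a vehicle $v_{i'}$ covers the lower crossing and a vehicle $w_{j'}$ covers the upper crossing only during the open unit intervals that begin at
\[
T+4(i'-i)+\alpha_{i'}-a \qquad\text{and}\qquad T+2+4n(j'-j)+\beta_{j'}-k,
\]
respectively. All these intervals begin at $T$ plus an integer, so a collision requires
\[
b=4(i'-i)+(\alpha_{i'}-a) \qquad\text{or}\qquad b'=4n(j'-j)+(\beta_{j'}-k+1).
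\]
In each equation the last parenthesis lies in $[-1,3]$ and the left side in $\{0,1\}$. Hence the first forces $i'=i$ and the second forces $j'=j$. It therefore suffices to have
\[
b\neq\alpha_i-a \qquad\text{and}\qquad b'\neq\beta_j-k+1 .
\]
If the literal is false, then $\alpha_i=a$ and $\beta_j\neq k$, and we take $b=b'=1$. If it is true, then $\alpha_i\neq a$, and we take $b=0$ and any $b'\in\{0,1\}$ other than $\beta_j-k+1$. \qed
\end{proof}

\subsection{Complete System Example}

Let $G=(z_1\vee z_2)\wedge(\neg z_1\vee\neg z_2)$. Then $L=23$, every slack is $1$, and $v_1,v_2,w_1,w_2$ start at $(-4,0)$, $(-8,0)$, $(10,1)$, $(18,1)$. For the assignment $z_1=1$, $z_2=0$, the vehicles $v_1$, $w_2$, $u_{21}$, and $u_{12}$ wait one unit at their starts, and no other vehicle waits. The table gives the times at which the vehicles enter each crossing. The two times always differ by $1$.
\[
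\begin{array}{c@{\quad}|@{\quad}c@{\quad}|@{\quad}c@{\quad}|@{\quad}c}
 & \text{start} & \text{lower: } u_{ij},\ v_i & \text{upper: } u_{ij},\ w_j\\ \hline
u_{11} & (2,\,-6) & 6,\ \ 7 & 7,\ \ 8\\
u_{21} & (0.5,\,-8.5) & 9.5,\ \ 8.5 & 10.5,\ \ 9.5\\
u_{12} & (5.5,\,-10.5) & 11.5,\ \ 10.5 & 12.5,\ \ 13.5\\
u_{22} & (4,\,-13) & 13,\ \ 12 & 14,\ \ 15
\end{array}
\]

\subsection{Analysis of Reduction Complexity}

If $F$ has $n_0$ variables and $m_0$ clauses, then $G$ has $2n_0$ variables, $m_0+n_0$ clauses, and at most $3m_0+2n_0$ occurrences. So $C$ has at most $5n_0+4m_0$ vehicles. Every coordinate and time is an explicit multiple of $\frac12$ of magnitude $O(nm)$, and $C$ is computable in polynomial time. With Lemmas~\ref{lem:sound} and~\ref{lem:complete}, this proves all of Theorem~\ref{thm:main} except membership in $\NP$.

\subsection{Membership in $\NP$}

We now allow arbitrary instances. We use the following fact~\cite[Theorem~10.1]{schrijver}: if a system $Ax\le b$ with rational coefficients has a real solution, then it has a rational solution whose bit length is polynomial in that of the system.

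\begin{lemma}\label{lem:np}
Solvability of a traffic crossing has certificates of polynomial size that can be checked in polynomial time.
\end{lemma}

\begin{proof}
Vehicles in distinct parallel lanes never meet. Any other two vehicles $v,w$ are disjoint exactly when $(s_v,s_w)$ satisfies at least one of a few linear inequalities, which we call their \emph{separators}. If their lanes cross at signed distances $d,d'$ from their starts, then by~\eqref{eq:cover} the separators are
\[
s_v\le d,\qquad s_v\ge d+l_v,\qquad s_w\le d',\qquad s_w\ge d'+l_w .
\]
If they share a lane, there are two separators, each saying that one segment ends at or before the point where the other begins.

A certificate lists times $\tau_0\le\dots\le\tau_N$ and distances $s_{v,0},\dots,s_{v,N}$ for each vehicle $v$. The verifier checks the following conditions.
\begin{enumerate}
\item[(i)] For all $v$ and $r<N$, we have $0\le s_{v,r+1}-s_{v,r}\le\speedlimit(\tau_{r+1}-\tau_r)$.
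\item[(ii)] For all $v$, we have $s_{v,0}=0$ and $s_{v,N}=R_v$, and both $(t_v^{\vdash},0)$ and $(t_v^{\dashv},R_v)$ appear among the pairs $(\tau_r,s_{v,r})$.
\item[(iii)] For all $r<N$, any two vehicles in crossing or equal lanes have a separator that holds at both index $r$ and index $r+1$.
\end{enumerate}
Given such a list, interpolate each $s_v$ linearly and keep it constant outside $[\tau_0,\tau_N]$. By (i) and (ii), this motion respects the speed limit, the start times, and the deadlines. By (iii) it has no collisions, since a linear inequality that holds at both ends of a linear motion holds throughout.

Conversely, take a valid set of speed profiles. The times at which a given separator holds form a closed interval, possibly empty or unbounded. For crossing lanes, this is because each $s_v$ is continuous and monotone. For a shared lane, exactly one of the two separators holds at each time, and by continuity it is always the same one. Let $\tau_0<\dots<\tau_N$ consist of the finite endpoints of these intervals together with all start times and deadlines, so that $N=O(|V|^2)$. Put $s_{v,r}=s_v(\tau_r)$. Then (i) and (ii) hold. So does (iii), because a separator that holds at the midpoint of $[\tau_r,\tau_{r+1}]$ holds on all of it.

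Now fix the indices used in (ii) and the separators used in (iii). The conditions on the numbers $\tau_r$ and $s_{v,r}$ become a feasible rational system of weak linear inequalities of polynomial size. It has a solution of polynomial bit length, which is the required certificate. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\end{document}
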